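# Anchor-Robust Project Scheduling on Series-Parallel Graphs: Tight Inapproximability and a Quasi-Polynomial Scheme for Small Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem (AnchRobPSP) asks for a baseline schedule that meets a deadline, together with a maximum-weight set of jobs whose starting times survive every disruption. Under budgeted uncertainty it is known to be weakly NP-hard on paths, and pseudo-polynomial on series-parallel precedence graphs when the budget $\Gamma$ is fixed. We prove that when $\Gamma$ is part of the input, the problem on $n$ jobs cannot be approximated in polynomial time within $n^{1-\varepsilon}$ unless P = NP. This holds for series-parallel graphs, unit anchoring weights and unary data. Under the Exponential Time Hypothesis, the exponent $3\Gamma+3$ of the known dynamic program cannot be lowered to $o(\Gamma)$. With binary data, the series-parallel unit-weight problem is NP-hard already for $\Gamma=1$. On the positive side, we give a quasi-polynomial approximation scheme for bounded treewidth and polylogarithmic budget. It allows arbitrary weights and binary data, and it never exceeds the deadline.

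## 1 Introduction

Some dates of a project must be promised before job durations are known, for instance to book a subcontractor. Each promise needs a time buffer, and the deadline limits how many buffers fit. This work studies how well the promised jobs can be selected.

We use the model of Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau [1]. The precedence graph $G$ is an acyclic digraph on $J\cup\{s,t\}$, where $J$ is a set of $n\ge 2$ jobs, each lying on an $s$–$t$ path. Job $i$ has a processing time $p_i\in\mathbb N$, a deviation $\hat\delta_i\in\mathbb N$ and an anchoring weight $a_i\in\mathbb Q_+$. We set $p_s=\hat\delta_s=0$.

A schedule of $G(p)$ is a vector $x$ with $x_s=0$ and $x_j-x_i\ge p_i$ on every arc $(i,j)$. It is a *baseline schedule* if $x_t\le M$, where $M$ is the deadline. We assume that one exists. For a budget $\Gamma\in\{1,\dots,n\}$, the uncertainty set is
$$\Delta=\Big\{(\hat\delta_iu_i)_{i\in J}: u\in\{0,1\}^J,\ \sum_i u_i\le\Gamma\Big\}.$$
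A set $H\subseteq J$ is *anchored* with respect to $x$ if, for each $\delta\in\Delta$, some schedule of $G(p+\delta)$ coincides with $x$ on $H$. We call $H$ *feasible* if it is anchored with respect to some baseline schedule. AnchRobPSP maximizes $a(H)=\sum_{i\in H}a_i$ over feasible sets, and OPT denotes the optimum.

Throughout, $L$ is the maximum of 4 and the longest path length in $G(p+\hat\delta)$. Series-parallel means two-terminal series-parallel with terminals $s$ and $t$.

The main hardness theorem of [1] for budgeted uncertainty (Theorem 4 there) gives NP-completeness on a path with $\Gamma=1$. Its reduction from Knapsack needs large numbers and non-unit weights. With unit weights, paths are polynomial [1, Theorem 6]. Series-parallel graphs with $m$ arcs are solved in time $O(mL^{3\Gamma+3})$ for fixed $\Gamma$ [1, Theorem 8].

The preprint [1] leaves open the unit-weight case when worst-case path lengths are computable in polynomial time. As far as we recall, a later version proves strong NP-hardness on general graphs from Stable Set. We could not check this, and we claim no novelty for NP-hardness on unrestricted graphs.

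Further polynomial cases appear in [2]. Inapproximability results appear in [3] for a different problem, in which the schedule is given and durations are time-dependent. For general systems of difference constraints, dynamic programs over tree decompositions are given in [4, 5], with running times that depend on the range of values.

Our contributions are the following.

1. For series-parallel graphs, unit weights and $\Gamma$ in the input, no algorithm polynomial in $n$ and $L$ achieves ratio $n^{1-\varepsilon}$ unless P = NP (Theorem 1). Ratio $n$ is trivial. Under the Exponential Time Hypothesis (ETH), no exact algorithm for this class runs in time $\varphi(\Gamma)(nL)^{o(\Gamma)}$ (Theorem 2).
2. With binary data, the problem is NP-hard for $\Gamma=1$ and unit weights on series-parallel graphs with no three pairwise incomparable jobs (Theorem 3).
3. If $G$ has treewidth $\omega$, a feasible set of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be found with $n^{O(\omega\Gamma\varepsilon^{-1}\log\log L)}$ arithmetic operations (Theorem 4).

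Section 2 recalls the graph models. Section 3 proves the lower bounds, and Section 4 presents the approximation scheme.

## 2 Graph Models

### 2.1 Worst-case longest paths

Write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. Let $L^0_{ij}$ be the longest $i$–$j$ path length in $G(p)$, and let $L^\Delta_{ij}$ be the maximum of the corresponding length in $G(p+\delta)$ over $\delta\in\Delta$.

The *worst deviation* of an $i$–$j$ path is the largest total deviation of at most $\Gamma$ of its jobs other than $j$. Thus $L^\Delta_{ij}$ is the maximum, over $i$–$j$ paths, of nominal length plus worst deviation.

**Proposition 1** ([1, Theorem 1]). *A set $H$ is feasible if and only if every chain $h_1\prec\dots\prec h_k$ in $H$ satisfies*
$$L^\Delta_{sh_1}+L^\Delta_{h_1h_2}+\dots+L^\Delta_{h_{k-1}h_k}+L^0_{h_kt}\le M.$$

Feasibility can be tested in polynomial time, and a baseline schedule for a feasible set is obtained by longest path computations [1].

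Call a job $j$ *tight* if $L^\Delta_{sj}+L^0_{jt}=M$. Two tight jobs $u\prec v$ *conflict* if $L^\Delta_{su}+L^\Delta_{uv}>L^\Delta_{sv}$.

**Lemma 1.** *No feasible set contains two conflicting jobs. Every conflict-free set of tight jobs is feasible.*

*Proof.* A conflicting pair is a chain that violates Proposition 1. For a conflict-free chain of tight jobs, induction bounds the left-hand side by $L^\Delta_{sh_k}+L^0_{h_kt}=M$. ∎

### 2.2 The layered graph

The graph $G^{\rm lay}(H)$ of [1] has vertices $j^\gamma$ for $j\in J\cup\{s,t\}$ and $0\le\gamma\le\Gamma$. The index $\gamma$ is the remaining budget. Each arc $(i,j)$ of $G$ yields arcs $(i^\gamma,j^\gamma)$ of length $p_i$ and, for $\gamma<\Gamma$, arcs $(i^{\gamma+1},j^\gamma)$ of length $p_i+\hat\delta_i$. Each $j\in H$ yields arcs $(j^\gamma,j^\Gamma)$ of length 0 for $\gamma<\Gamma$.

**Proposition 2** ([1, Theorem 2]). *A set $H$ is feasible if and only if every $s^\Gamma$–$t^\Gamma$ path of $G^{\rm lay}(H)$ has length at most $M$.*

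## 3 Complexity of AnchRobPSP on Series-Parallel Graphs

### 3.1 Encoding partial assignments

Two partial maps *agree* if they coincide wherever both are defined. Looking for many pairwise agreeing maps is the formulation behind the clique reduction of Feige et al. [6]. We encode it in a series-parallel project. The number of deviations spent before a cut vertex will indicate which variable is being compared.

**Lemma 2.** *Let $f_1,\dots,f_N$ be partial maps from $\{1,\dots,r\}$ to $\{0,\dots,q\}$ with nonempty domains, and let $W\ge1$ be an integer. In time polynomial in $N,r,q,W$ one can build a series-parallel instance with unit weights such that*
$$\Gamma=2r+2,\qquad n\le N(W+\Gamma^2),\qquad L,M\le (nN(q+1))^{O(1)},$$
*and the following hold.*

*(a) Any $z$ pairwise agreeing maps yield a feasible set of size $Wz$.*

*(b) From a feasible set $H$ one obtains, in polynomial time, $z$ pairwise agreeing maps with $|H|\le Wz+\Gamma^2(q+1)$.*

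*Proof.* Let $R=2r$. For $x$ in the domain of $f_i$, set $g_i(2x-1)=f_i(x)$ and $g_i(2x)=q-f_i(x)$. If $f_i$ and $f_k$ agree, so do $g_i$ and $g_k$. Otherwise $g_i(b)>g_k(b)$ for some $b$. Put
$$\Gamma=R+2,\qquad C=N(q+1),\qquad S=(3R+4)C,\qquad M=(\Gamma+N-1)S.$$

*Construction.* All processing times and deviations not specified below are zero.

The graph begins with $s$, then an *initial chain* of $\Gamma$ jobs of deviation $S$, then a junction job $c_0$. There are further junctions $c_1,\dots,c_N$ and an arc $(c_N,t)$. Between $c_{i-1}$ and $c_i$ we place, in parallel, a *long job* of processing time $S$ and *gadget $i$*. The gadget has three parts.

- A chain of $W$ *central jobs*. The last one has deviation $2C+i+1$.
- For each $b$ in the domain of $g_i$, an *entry chain* of $R+1-b$ jobs, placed between $c_{i-1}$ and the first central job. Its last job has deviation $(b+2)C-Ng_i(b)-i$. Its other jobs have deviation $2C$.
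- For each such $b$, an *exit chain* of $b$ jobs, placed between the last central job and $c_i$. Its last job has deviation $(R+2-b)C+Ng_i(b)$. Its other jobs have deviation $2C$.

The graph is series-parallel. Every positive deviation in a gadget lies in $[2C,(R+2)C]$. There are at most $\Gamma+1+N(2+W+R(R+1))\le N(W+\Gamma^2)$ jobs, and $L,M\le nS$. The nominal makespan is $NS\le M$.

*Tight jobs.* No deviation exceeds $S$, so every job $v$ after the initial chain has $L^\Delta_{sv}=L^0_{sv}+\Gamma S$. A junction or long job therefore has $L^\Delta_{sv}+L^0_{vt}=M+S$ and belongs to no feasible set. A job $v$ of gadget $i$ has $L^\Delta_{sv}=(\Gamma+i-1)S$ and $L^0_{vt}=(N-i)S$, so it is tight. Hence, for $u\prec v$ in gadgets $i\le k$,
$$u\text{ and }v\text{ conflict}\iff L^\Delta_{uv}>(k-i)S.\tag{1}$$

Let $X(i,b;k,b')$ consist of the last central job of gadget $i$, exit chain $b$ of gadget $i$, and entry chain $b'$ of gadget $k$. The total deviations of these three parts are
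$$2C+i+1,\qquad (R+b)C+Ng_i(b),\qquad (2R+2-b')C-Ng_k(b')-k.$$
So $X(i,b;k,b')$ has $\Gamma+b-b'$ jobs, and its total deviation is
$$S+(b-b')C+e,\qquad\text{where } e=N\big(g_i(b)-g_k(b')\big)+i+1-k.\tag{2}$$

*Proof of (a).* Take all central jobs of the chosen gadgets. By Lemma 1 it suffices to exclude conflicts. Two central jobs $u\prec v$ of one gadget have $L^\Delta_{uv}=0$ and do not conflict.

Now let $u,v$ be central in chosen gadgets $i<k$. Let $P$ be a $u$–$v$ path, and let $h$ be the number of intermediate gadgets it crosses. Its nominal length is $(k-i-1-h)S$. By (1), we must show that its worst deviation is at most $(h+1)S$.

Suppose $h=0$. The jobs of $P-v$ with positive deviation form a set $X(i,b;k,b')$, and $e\le Nq<C$ in (2).

- If $b<b'$, the total deviation is at most $S-C+e<S$.
- If $b=b'$, agreement gives $e=i+1-k\le0$, so the total is at most $S$.
- If $b>b'$, the budget leaves out at least $b-b'$ jobs, each of deviation at least $2C$. The worst deviation is at most $S-(b-b')C+e<S$.

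Suppose $h\ge1$. Then $P-v$ contains $h+1$ exit chains, $h+1$ entry chains and $h+1$ last central jobs. In an entry or exit chain, only the last deviation can exceed $2C$, and it does so by at most $RC$. The deviation of a last central job exceeds $2C$ by at most $N+1\le2C$. Since $2\Gamma\le(h+1)(R+2)$, the worst deviation is at most
$$2C\Gamma+(h+1)(2R+2)C\le(h+1)(3R+4)C=(h+1)S.$$

*Proof of (b).* Let $u,v$ be central in gadgets $i<k$ whose maps disagree, and choose $b$ with $g_i(b)>g_k(b)$. Follow exit chain $b$ of gadget $i$, the intermediate long jobs, and entry chain $b$ of gadget $k$. This path has nominal length $(k-i-1)S$ and contains the $\Gamma$ jobs of $X(i,b;k,b)$. By (2), their total deviation is at least $S+N+i+1-k>S$. Hence $u$ and $v$ conflict. The $z$ gadgets that have a central job in $H$ thus carry pairwise agreeing maps.

It remains to count the other jobs of $H$. Define the *type* of a job in entry or exit chain $b$ of gadget $i$ as the following data: entry or exit, the index $b$, the position in the chain, and the value $g_i(b)$. There are at most $R(R+1)(q+1)$ types, and a gadget has at most one job of each type. We claim that two jobs $u,v$ of the same type, in gadgets $i<k$, conflict.

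Consider the $u$–$v$ path that leaves gadget $i$ through exit chain $b$, takes the intermediate long jobs, and enters gadget $k$ through entry chain $b$.

- If $u,v$ are entry jobs, the jobs before $v$ in its chain have the same deviations as those before $u$ in its chain. The positive deviations on the path, excluding $v$, are therefore those of $X(i,b;i,b)$.
- If $u,v$ are exit jobs, their two chains have identical deviations, because $g_i(b)=g_k(b)$. The positive deviations on the path, excluding $v$, are therefore those of $X(k,b;k,b)$.

In both cases, (2) gives $\Gamma$ jobs of total deviation $S+1$. The nominal length is $(k-i-1)S$, so the claim follows from (1).

Thus $H$ has at most one job of each type. Counting the initial chain as well,
$$|H|\le Wz+\Gamma+R(R+1)(q+1)\le Wz+\Gamma^2(q+1).\qquad∎$$

### 3.2 Hardness when the budget is part of the input

Zuckerman [7] proved that, for every $\eta>0$, it is NP-hard to approximate a maximum stable set in a $\nu$-vertex graph within $\nu^{1-\eta}$. We combine this with the classical amplification by graph products.

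**Theorem 1.** *Let $0<\varepsilon<1$. Unless P = NP, no algorithm with running time polynomial in $n$ and $L$ always returns a feasible set of size at least $\mathrm{OPT}/n^{1-\varepsilon}$ on series-parallel instances with unit weights and $\Gamma$ in the input.*

*Proof.* Fix $k=\lceil14/\varepsilon\rceil$. Let $F$ be a graph with $\nu\ge10$ vertices and stability number $\alpha$. Consider all $k$-tuples of vertices, repetitions allowed, whose entries form a stable set. To each tuple associate the partial map that equals 1 on its entries and 0 on their neighbours. A family of these maps agrees pairwise exactly when the union of all their entries is stable.

Apply Lemma 2 with $r=\nu$ and $q=W=1$. Then $2\Gamma^2\le\nu^3$ and $n\le\nu^{k+3}$, and $L$ is polynomial in $\nu$. Part (a) gives $\mathrm{OPT}\ge\alpha^k$.

Let $H$ be the output of the supposed algorithm. The entries of the maps supplied by part (b) form a stable set. If this set is empty, replace it by a single vertex. Its size $\beta\ge1$ satisfies $|H|\le\beta^k+\nu^3\le\nu^4\beta^k$. Therefore
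$$\alpha^k\le n^{1-\varepsilon}|H|\le\nu^{k(1-\varepsilon)+7}\beta^k .$$
It follows that $\alpha\le\nu^{1-\varepsilon/2}\beta$, which implies P = NP by [7]. ∎

The exponent is best possible. Subsets of feasible sets are feasible, so the heaviest feasible singleton, if there is one, is an $n$-approximation.

We next use two known consequences of ETH.

- $k$-Clique on $\nu$ vertices has no $\varphi(k)\nu^{o(k)}$ algorithm for any computable $\varphi$ [8].
- 3-SAT with $m$ clauses has no $2^{o(m)}$ algorithm [9].

We also use Dinur's short PCP [10]. For some constant $\theta>0$, it transforms in polynomial time a 3-CNF formula with $m$ clauses into one with $m'\le m(\log m)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, no assignment satisfies more than $(1-\theta)m'$ of the new clauses.

**Theorem 2.** *Consider series-parallel instances with unit weights and $\Gamma$ in the input.*

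*(a) The decision problem is strongly NP-complete. It is W[1]-hard with parameter $\Gamma$, even for unary data.*

*(b) Under ETH, it has no $\varphi(\Gamma)(nL)^{o(\Gamma)}$ algorithm for any computable $\varphi$.*

*(c) Under ETH, there is $\varepsilon_0>0$ such that, for all constants $\eta\in(0,1)$ and $c>0$, no $(1-\varepsilon_0)$-approximation runs in time $\exp\big(O(\Gamma^{1-\eta}\log^c(nL))\big)$.*

*Proof.* Membership in NP was recalled in Section 2. Let $F$ be a graph on $\{0,\dots,\nu-1\}$ with at least one edge, and let $2\le k\le\nu$. For all $1\le x<y\le k$ and every ordered pair $(u,v)$ of adjacent vertices, take the map $x\mapsto u$, $y\mapsto v$. Distinct maps with the same domain disagree. So $\binom k2$ pairwise agreeing maps exist exactly when $F$ has a $k$-clique.

Apply Lemma 2 with $r=k$, $q=\nu-1$ and $W=\Gamma^2\nu+1$. Then $\mathrm{OPT}\ge W\binom k2$ exactly when $F$ has a $k$-clique. Moreover $\Gamma=2k+2$ and $n,L,M\le\nu^{O(1)}$, with an absolute constant in the exponent. This proves (a) and (b).

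For (c), start from the formula produced by the PCP. Take one map for each clause and each assignment of its variables that satisfies it. The largest number of pairwise agreeing maps equals the largest number of simultaneously satisfiable clauses.

Apply Lemma 2 with $r\le3m'$, $q=1$ and $W=\lceil4\Gamma^2/\theta\rceil$. In the satisfiable case, $\mathrm{OPT}\ge Wm'$. Otherwise
$$\mathrm{OPT}\le(1-\theta)Wm'+2\Gamma^2\le(1-\theta/2)Wm'.$$
A $(1-\theta/3)$-approximation separates the two cases. Since $\Gamma\le m(\log m)^{O(1)}$ and $nL\le m^{O(1)}$, the stated running time would be $2^{o(m)}$. ∎

### 3.3 NP-completeness for unit budget and unit weights

The *width* of $G$ is the largest number of pairwise incomparable jobs. Paths have width one and are polynomial for unit weights [1, Theorem 6]. Width two is already hard.

**Theorem 3.** *With binary data, the decision version of AnchRobPSP is NP-complete for $\Gamma=1$, unit weights and series-parallel graphs of width two. This case has no FPTAS unless P = NP.*

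*Proof.* We reduce from Partition. Let $w_1,\dots,w_m$ be positive integers with sum $2T$. Put $S=4T$ and $M=mS+3T$. Unspecified processing times and deviations are zero. The graph has the following parts.

- A path $(s,o,c_0)$, with $\hat\delta_o=2T$.
- For $1\le i\le m$, a block between junctions $c_{i-1}$ and $c_i$. It consists of a long job of processing time $S$ in parallel with a chain $(u_i,v_i)$, where $\hat\delta_{u_i}=S+w_i$.
- Between $c_m$ and $t$, a long job of processing time $2T$ in parallel with a job $z$.

Every junction or long job $j$ follows $o$ on a path of nominal length $mS+2T$. Hence $L^\Delta_{sj}+L^0_{jt}\ge mS+4T>M$, and $j$ lies in no feasible set.

Let $H$ avoid these jobs. Let $iS+X_i$ and $iS+Y_i$ be the longest path lengths in $G^{\rm lay}(H)$ from $s^1$ to $c_i^1$ and to $c_i^0$, respectively. Whether or not $o\in H$, we have $(X_0,Y_0)=(0,2T)$.

Write $(X,Y)=(X_{i-1},Y_{i-1})$, and suppose that
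$$w_i\le Y-X\le S.\tag{3}$$
Measure lengths relative to $(i-1)S$. The longest path to $u_i^1$ has length $A$, where $A=Y$ if $u_i\in H$ and $A=X$ otherwise. The longest path to $v_i^0$ has length $A+S+w_i$. The longest path to $v_i^1$ has length $A+S+w_i$ if $v_i\in H$, and $A$ otherwise. Comparing with the route through the long job gives:

| $H\cap\{u_i,v_i\}$ | $(X_i,Y_i)$ |
|---|---|
| $\emptyset$ | $(X,\ Y)$ |
| $\{u_i\}$ | $(X,\ Y+w_i)$ |
| $\{v_i\}$ | $(X+w_i,\ Y)$ |
| $\{u_i,v_i\}$ | $(Y+w_i,\ Y+w_i)$ |

As long as the last case has not occurred, $|Y_{i-1}-X_{i-1}-2T|\le w_1+\dots+w_{i-1}$, so (3) holds. At the first occurrence of the last case we get $X_i>2T$. Continuing through the long jobs then gives an $s^1$–$t^1$ path longer than $M$. By Proposition 2, a feasible set therefore contains at most one of $u_i,v_i$ for each $i$.

A feasible set of size at least $m+2$ must thus consist of $o$, $z$ and exactly one job of each pair. For a set of this form, let $I=\{i:v_i\in H\}$. The longest $s^1$–$t^1$ path has length
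$$mS+\max\{X_m+2T,\,Y_m\}=mS+2T+\max\{w(I),\,2T-w(I)\}.$$
This is at most $M$ exactly when $w(I)=T$, which proves NP-completeness. With unit weights, an FPTAS run with $\varepsilon=1/(n+1)$ would return an optimal set. ∎

## 4 An Approximation Scheme for Bounded Treewidth

Rounding starting times in the usual way can violate the deadline. We show that giving up an $\varepsilon$ fraction of the anchored weight creates enough room to round. Each starting time is then taken from a short list that depends only on the input. Fix $0<\varepsilon\le1$.

### 4.1 A network with one optional arc per job

Start from $G^{\rm lay}(\emptyset)$. For each job $j$, add a vertex $j^*$ and zero-length arcs $(j^\gamma,j^*)$ for $\gamma<\Gamma$. Call all arcs so far *fixed*. The *optional arc* of $j$ is $(j^*,j^\Gamma)$, of length 0.

Let $V$ be the set of vertices reachable by fixed arcs from the *root* $s^\Gamma$. It contains $t^\Gamma$ and all vertices $j^\Gamma$ and $j^*$. Hence no path from the root leaves $V$, even if it uses optional arcs. Put $\nu=|V|\le(n+2)(\Gamma+2)$.

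Let $D(H)$ be the digraph on $V$ formed by the fixed arcs and the optional arcs of the jobs in $H$. It is acyclic, and its paths have length at most $L$. Write $\ell(u,v)$ for arc lengths. A *potential* for $H$ is a vector $y\in\mathbb Q^V$ such that
$$y_{s^\Gamma}=0,\qquad y_{t^\Gamma}\le M,\qquad y_v-y_u\ge\ell(u,v)\ \text{ for every arc }(u,v)\text{ of }D(H).$$
By Proposition 2, $H$ is feasible exactly when it has a potential. In that case the longest path lengths from the root form one.

Set
$$K=\lceil\log_2(L+1)\rceil,\qquad B=\lceil3\varepsilon^{-1}\ln(K+1)\rceil.$$
Since $\ln(1+\varepsilon/2)\ge\varepsilon/3$, we have $(1+\varepsilon/2)^B\ge K+1$.

The next proof uses the region-growing technique of Leighton and Rao [11] and Garg, Vazirani and Yannakakis [12]. Its nested cuts resemble those for linearly ordered terminals in [13].

**Lemma 3.** *Let every arc of $D(H)$ have a class $\kappa(u,v)\in\{0,\dots,K\}$. There exist $H'\subseteq H$ with $a(H')\ge(1-\varepsilon)a(H)$, and labels $\lambda:V\to\{0,\dots,K\}$ with $\lambda(s^\Gamma)=0$, such that:*

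*(i) every $v\in V$ is reached from the root by a path of $D(H)$ that has fewer than $B$ optional arcs and uses only classes at most $\lambda(v)$;*

*(ii) every arc $(u,v)$ of $D(H')$ satisfies $\lambda(v)\le\max\{\lambda(u),\kappa(u,v)\}$.*

*Proof.* Start with $U=V$, and perform the following step for $k=K-1,\dots,0$.

Let $D_k$ be the spanning subgraph of $D(H)$ formed by the arcs of class at most $k$. Let $Z$ be the set of vertices of $U$ that cannot be reached from the root in $D_k$ with fewer than $B$ optional arcs. For $0\le\rho\le B$, let $Z(\rho)$ be the set of vertices of $U$ from which $Z$ can be reached in $D_k$ with at most $\rho$ optional arcs. Then $Z\subseteq Z(\rho)$, and the root lies outside $Z(\rho)$ when $\rho<B$. Define
$$\mathrm{vol}(\rho)=\frac{a(H)}K+\sum_{j\in H:\ j^*\in Z(\rho)}a_j .$$

Some $\rho<B$ satisfies $\mathrm{vol}(\rho+1)\le(1+\varepsilon/2)\,\mathrm{vol}(\rho)$. Otherwise
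$$\mathrm{vol}(B)>(K+1)\,\mathrm{vol}(0)\ge a(H)+a(H)/K,$$
which is impossible. Choose such a $\rho$. Discard the jobs $j\in H$ with $j^*\in Z(\rho+1)\setminus Z(\rho)$. Give label $k+1$ to the vertices of $Z(\rho)$, and remove them from $U$. The original $H$ and $D(H)$ are used in all steps.

At the end, give label 0 to the vertices still in $U$, which include the root. Let $H'$ consist of the jobs of $H$ that were never discarded.

One step discards weight at most $(\varepsilon/2)\,\mathrm{vol}(\rho)$. There are $K$ steps, and the removed sets $Z(\rho)$ are disjoint. The chosen volumes therefore sum to at most $2a(H)$, and $a(H')\ge(1-\varepsilon)a(H)$.

For (i), if $\lambda(v)=K$, use a path of fixed arcs. If $\lambda(v)=k<K$, then $v$ remained in $U$ after step $k$. So it was not in $Z$ at that step, and the required path exists.

For (ii), suppose an arc $(u,v)$ of $D(H)$ has $\lambda(v)=k+1>\max\{\lambda(u),\kappa(u,v)\}$. At step $k$ the arc lies in $D_k$, with $v\in Z(\rho)$ and $u\in U\setminus Z(\rho)$. If it were fixed, $u$ would belong to $Z(\rho)$. So it is the optional arc of a job $j$, and $j^*=u\in Z(\rho+1)\setminus Z(\rho)$. Thus $j$ was discarded. ∎

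### 4.2 Short lists of starting times

Let $\Lambda(u,v)$ be the length of a longest $u$–$v$ path of fixed arcs, or $-\infty$ if there is none. For $v\in V$, let $Q_v$ be the set of finite numbers of the form
$$\Lambda(s^\Gamma,j_1^*)+\Lambda(j_1^\Gamma,j_2^*)+\dots+\Lambda(j_b^\Gamma,v),\qquad 0\le b<B,\quad j_1,\dots,j_b\in J.$$
For $b=0$ the expression means $\Lambda(s^\Gamma,v)$. Define the list
$$T_v=\Big\{q+\mu\,\frac{2^k}{4\nu}:\ q\in Q_v,\ k\in\{0,\dots,K\},\ \mu\in\mathbb Z,\ |\mu|\le4\nu^2\Big\}.$$
It can be enumerated from the input, and its size is at most
$$\tau=(n+1)^B(K+1)(8\nu^2+1)=n^{O(\varepsilon^{-1}\log\log L)}.$$

The following lemma holds for every precedence graph.

**Lemma 4.** *Every feasible set $H$ has a subset $H'$ with $a(H')\ge(1-\varepsilon)a(H)$ that admits a potential $y$ with $y_v\in T_v$ for all $v\in V$.*

*Proof.* Let $x_v$ be the longest path length from the root to $v$ in $D(H)$. The slack $\sigma(u,v)=x_v-x_u-\ell(u,v)$ of an arc of $D(H)$ is an integer in $[0,L]$. Let its class be the least integer $k\ge0$ with $\sigma(u,v)<2^k$. Apply Lemma 3 to obtain $H'$ and $\lambda$.

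Fix $v$ and let $k=\lambda(v)$. The path $P$ given by (i) has total slack $x_v-\ell(P)\le\nu(2^k-1)$. Replace each maximal fixed segment of $P$ by a longest fixed path with the same ends. The result is again a path of the acyclic graph $D(H)$, and its length $q_v$ belongs to $Q_v$. Hence
$$0\le x_v-q_v\le\nu(2^k-1).\tag{4}$$

Let $\pi:V\to\{1,\dots,\nu\}$ be a topological numbering of $D(H)$. We set $y_v=x_v-z_v$, where $z_v\ge0$ is defined as follows.

If $k=0$, let $z_v=0$. By (4), $y_v=q_v\in T_v$.

If $k\ge1$, put $h=2^k/(4\nu)$ and choose the integer $\mu$ for which
$$z_v:=x_v-q_v-\mu h\ \in\ \big(\,2^{k-1}-\pi(v)h,\ \ 2^{k-1}-(\pi(v)-1)h\,\big].\tag{5}$$
It exists because the interval is half-open and has length $h$. Since $\nu h=2^{k-2}$,
$$2^{k-2}<z_v\le2^{k-1}.\tag{6}$$
By (4) and (6), $|\mu|h\le\nu2^k=4\nu^2h$. So $y_v=q_v+\mu h\in T_v$.

The root has label 0, so $y_{s^\Gamma}=0$. Also $y_{t^\Gamma}\le x_{t^\Gamma}\le M$. For an arc $(u,v)$ of $D(H')$, the remaining condition on $y$ reads
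$$z_v\le z_u+\sigma(u,v).$$
This is clear if $\lambda(v)=0$. If $\lambda(v)=k\ge1$, property (ii) leaves three cases.

- If $\kappa(u,v)\ge k$, then $\sigma(u,v)\ge2^{k-1}\ge z_v$.
- If $\lambda(u)>k$, then (6) gives $z_u>2^{k-1}\ge z_v$.
- If $\lambda(u)=k$, then $\pi(u)<\pi(v)$ and (5) give $z_u>z_v$.

Hence $y$ is a potential for $H'$. ∎

### 4.3 Dynamic programming

**Theorem 4.** *Let $0<\varepsilon\le1$, and let the undirected graph underlying $G$ have treewidth $\omega$. Under budgeted uncertainty, a baseline schedule with makespan at most $M$ and an anchored set of weight at least $(1-\varepsilon)\mathrm{OPT}$ can be computed with*
$$n^{O(\omega\,\Gamma\,\varepsilon^{-1}\log\log L)}$$
*arithmetic operations on numbers of polynomial size.*

*Proof.* Consider the vectors $y\in\prod_vT_v$ that satisfy $y_{s^\Gamma}=0$, $y_{t^\Gamma}\le M$ and the inequalities of all fixed arcs. Each is a potential for
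$$H(y)=\{j\in J: y_{j^\Gamma}\ge y_{j^*}\},$$
so $H(y)$ is feasible. By Lemma 4 applied to an optimal set, the maximum of $a(H(y))$ is at least $(1-\varepsilon)\mathrm{OPT}$. It remains to compute this maximum.

A tree decomposition of $G$ of width $\omega$ with $O(n)$ bags can be found in time $n^{O(\omega)}$ [14]. In each bag, replace every vertex $j$ by those of $j^0,\dots,j^\Gamma,j^*$ that lie in $V$. This gives a tree decomposition of $D(J)$ with bags of size at most $(\omega+1)(\Gamma+2)$.

Each constraint and each term of the objective involves one vertex or the two ends of an arc of $D(J)$. Assign it to one bag containing those vertices, and root the tree. For each bag and each choice of list values on it, compute the best total value in its subtree. This value is $-\infty$ if a constraint assigned to the bag fails. Otherwise it is the sum of the terms assigned to the bag and, for each child, the best entry that agrees on the shared vertices. The recursion is correct because the bags containing any given vertex form a subtree.

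Each table has at most $\tau^{(\omega+1)(\Gamma+2)}$ entries, which gives the stated bound. Backtracking yields a maximizer $y$. A baseline schedule for $H(y)$ is then obtained as recalled in Section 2. ∎

Series-parallel graphs have treewidth at most two, and $\log L$ is at most linear in the binary input size. This gives the following.

**Corollary 1.** *On precedence graphs of bounded treewidth, including series-parallel graphs, AnchRobPSP with $\Gamma\le(\log n)^{O(1)}$ has a quasi-polynomial approximation scheme, for arbitrary weights and binary data.*

By Theorem 2(c), under ETH the factor $\Gamma$ in the exponent of Theorem 4 cannot be replaced by $\Gamma^{1-\eta}$ for any $\eta>0$.

## 5 Conclusion

On series-parallel graphs, the budget governs how well AnchRobPSP can be approximated. With an unrestricted budget, the trivial ratio $n$ cannot be improved to $n^{1-\varepsilon}$ in polynomial time unless P = NP, even for unit weights and unary data. With a polylogarithmic budget, any fixed accuracy is reachable in quasi-polynomial time while meeting the deadline.

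One gap remains for fixed $\Gamma$. Theorem 3 excludes an FPTAS for $\Gamma=1$ unless P = NP, while Theorem 4 has a factor $\log\log L$ in its exponent. We do not know whether a polynomial-time approximation scheme exists.
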